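# Sharp delay thresholds for recursive kernel sliced average variance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic approximation version of kernel sliced average variance estimation (SAVE) depends on the order in which the sample is read. We determine how far its root $n$ consistency survives when each observation may be displaced by up to $D_n$ positions, in a way that depends on the data. We assume that the response lies in $[0,1]$ with density bounded below, that the predictor is conditionally sub-Gaussian, and that the density and the first two inverse moments, reflected at the end points, have Hölder smoothness $s\ge 1/2$. We allow all deterministic stepsizes and normalized local kernels that satisfy the usual size conditions for root $n$ plug-in estimation. The largest tolerable delay then has order $n^{1/(2-s)}$ if $s<2/3$, order $n^{3/4}\sqrt{\log\log n/\log n}$ if $s=2/3$, and order $n^{3/4}$ if $s>2/3$. For stepsizes close to $a/n$, power bandwidths in the root $n$ range and $D_n=O(n^{3/4})$, we also find the exact order of the worst-case error.

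## 1. Introduction

Let $Y$ be a real response and $X$ a standardized predictor in $\mathbb R^d$. Sufficient dimension reduction looks for a few linear combinations of $X$ that carry all its information about $Y$. The SAVE method [1] takes them from the leading eigenvectors of
$$\Lambda=\mathbb E\big[(I_d-\operatorname{cov}(X|Y))^2\big].$$
Root $n$ estimators of $\Lambda$ were obtained by bias-corrected slicing in [5] and by kernel smoothing in [13].

Recursive kernel estimators go back to [11]. Weighted versions were studied in [4], and [7] treats them as stochastic approximation algorithms. Nkou [8] applied this method to SAVE and stated root $n$ asymptotic normality for the matrix and its eigenvectors.

These results suppose that observations are processed in the order in which they were drawn. In a stream, however, records can be buffered or reported late, and the delay can depend on their content. This has no effect on the estimator of [13]. In a recursion it changes the weight and the bandwidth that an observation receives. We ask how large the delays can be before the root $n$ rate is lost, and how much can be gained by changing the stepsizes and kernels.

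We answer both questions for a response in $[0,1]$ with density bounded below, under assumptions A1–A3 of Section 3. The exact threshold is
$$D_n^*=\begin{cases} n^{1/(2-s)}, & 1/2\le s<2/3,\\ n^{3/4}\sqrt{\log\log n/\log n}, & s=2/3,\\ n^{3/4}, & s>2/3.\end{cases}\tag{1.1}$$
No recursion in our class tolerates delays of larger order, even for the leading direction and with Gaussian predictors. The stepsize $1/n$ and a suitable bandwidth attain the threshold. With the power bandwidths of [8] and $s=2$, the threshold is $n^{3/4}/\sqrt{\log n}$ for the stepsize $1/n$. It falls to $\sqrt n$ or less for the stepsizes $a/(n+a-1)$ with $a>1/2$, $a\ne1$.

Order dependence is a known issue for other recursions. It is handled by averaging over permutations in predictive recursion (see [6]), and it is exploited in attacks on stochastic gradient descent [10]. Data-dependent delays in optimization are studied in [2], and exactly order-invariant parametric learners in [14]. The lower bounds of [9] for one-pass nonparametric estimation concern memory. We know of no earlier delay threshold for a recursive kernel estimator of a root $n$ estimable parameter. Our proofs do not use the theorems of [8].

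Section 2 defines the estimators and the delays. Section 3 states the results, and Section 4 applies them to the usual tunings. The proofs are in Section 5, except for one proposition, which is proved in Section 6.

## 2. Recursive kernel SAVE with delayed observations

Let $Y\in[0,1]$ have density $f$. Put $W=(1,X,XX^T)$ and
$$\mu(y)=f(y)\,\mathbb E(W|Y=y)=(f,g,G)(y),\qquad F(f,g,G)=\Big(I_d-\frac Gf+\frac{gg^T}{f^2}\Big)^2 .$$
Then $\Lambda=\mathbb E F(\mu(Y))$. We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$.

A *scheme* consists of three deterministic sequences: stepsizes with $\gamma_1=1$ and $0<\gamma_n<1$ for $n\ge2$, bounded measurable kernels $L_n$ on $[0,1]^2$, and positive numbers $b_n\to0$. Given an i.i.d. sample $Z_i=(X_i,Y_i)$, it computes $\widehat\mu_n=(\widehat f_n,\widehat g_n,\widehat G_n)$ by
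$$\widehat\mu_n(y)=(1-\gamma_n)\widehat\mu_{n-1}(y)+\gamma_nL_n(y,Y_n)W_n .\tag{2.1}$$
Thus
$$\widehat\mu_n(y)=\sum_{i=1}^nw_{n,i}L_i(y,Y_i)W_i,\qquad w_{n,i}=\gamma_i\prod_{j=i+1}^n(1-\gamma_j),\qquad \sum_{i=1}^nw_{n,i}=1 .$$
As in [8], the estimator of $\Lambda$ is
$$\widehat\Lambda_n=\frac1n\sum_{j=1}^nF\big(\max(\widehat f_n(Y_j),b_n),\,\widehat g_n(Y_j),\,\widehat G_n(Y_j)\big).\tag{2.2}$$
Let $\beta$ and $\widehat\beta_n$ be unit leading eigenvectors of $\Lambda$ and $\widehat\Lambda_n$.

The main example is an even kernel $K$ supported in $[-1,1]$ and reflected at the end points. With $K_h=h^{-1}K(\cdot/h)$ and $h_n\le1$, it is
$$L_n(y,z)=K_{h_n}(y-z)+K_{h_n}(y+z)+K_{h_n}(2-y-z).\tag{2.3}$$
We identify a function on $[0,1]$ with its even $2$-periodic extension. The kernel (2.3) then acts as convolution with $K_{h_n}$.

Let $\mathcal S_n(D)$ be the set of permutations $\sigma$ of $\{1,\dots,n\}$ with $|\sigma(i)-i|\le D$ for all $i$. We denote by $\widehat\mu_n^\sigma$, $\widehat\Lambda_n^\sigma$ and $\widehat\beta_n^\sigma$ the estimators computed from $Z_{\sigma(1)},\dots,Z_{\sigma(n)}$.

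**Remark 1.** If observation $j$ arrives at a time in $[j,j+D]$, the arrival order belongs to $\mathcal S_n(D)$. Conversely, every element of $\mathcal S_n(D)$ arises from delays of at most $2D$. The orders used in our lower bounds only exchange observations $i$ and $i+D$, after inspecting these two and tossing a coin.

## 3. Assumptions and main results

Fix $d\ge3$, $s\ge1/2$ and a constant $M$ that is large enough in terms of $d$ and $s$. Put $s_0=\lceil s\rceil-1$. Let $\mathcal P_s$ be the class of laws satisfying the following assumption.

**A1.** We have $\mathbb EX=0$, $\operatorname{cov}X=I_d$, $f\ge1/M$ and $\mathbb E(e^{|W|/M}|Y)\le M$. The two largest eigenvalues of $\Lambda$ differ by at least $1/M$. The extension of $\mu$ and its first $s_0$ derivatives are bounded by $M$, and $|\mu^{(s_0)}(y)-\mu^{(s_0)}(z)|\le M|y-z|^{s-s_0}$.

The next two assumptions concern the scheme.

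**A2.** We have $\int L_n(y,z)\,dz=1$. The integrals $\int|L_n(y,z)|\,dz$ and $\int|L_n(y,z)|\,dy$ are uniformly bounded, and $\sup_y\int|L_n(y,z)||y-z|\,dz\to0$.

**A3.** We have $\sum_iw_{n,i}^2=O(1/n)$ and $\eta_n:=\max_iw_{n,i}\sup|L_i|=O(n^{-1/2})$.

When we use (2.3), we assume the following.

**A4.** The function $K$ is even, is supported in $[-1,1]$, and has a Lipschitz derivative on $\mathbb R$. Moreover $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le2s_0$.

**Remark 2.** In [8] the response has unbounded support and tail conditions are imposed. We use $[0,1]$ to separate the effect of the order from that of the tails. For $s\le1$, A1 imposes no boundary condition. For an ordinary kernel and $\gamma_n=1/n$, A3 is the familiar requirement that $nh_n^2$ stay away from zero. A2 and A3 also allow histograms, signed kernels, and kernels whose shape changes with $n$ or $y$.

We measure the worst-case error by
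$$\mathcal R_n^\Lambda(D)=\inf\Big\{e:\ \sup_{P\in\mathcal P_s}P\Big(\max_{\sigma\in\mathcal S_n(D)}|\widehat\Lambda_n^\sigma-\Lambda|>e\Big)\le\frac14\Big\}.$$
We define $\mathcal R_n^\beta(D)$ in the same way, with the loss $\sin\angle(\widehat\beta_n^\sigma,\beta)$. The Davis–Kahan inequality in the form of [12] bounds this loss by $2|\widehat\Lambda_n^\sigma-\Lambda|$ divided by the eigenvalue gap. Hence $\mathcal R_n^\beta\le2M\mathcal R_n^\Lambda$.

**Theorem 1.** *Consider any scheme satisfying A2 and A3. If $D_n/D_n^*\to\infty$, then*
$$\limsup_{n\to\infty}\sqrt n\,\mathcal R_n^\beta(D_n)=\infty .$$
*This remains true if $\mathcal P_s$ is restricted to laws under which $X$ is standard normal, $Y$ is uniform, and $Y$ depends on $X$ only through its first two coordinates.*

**Theorem 2.** *Take $\gamma_n=1/n$ and the kernels (2.3) under A4. There is a bandwidth sequence, depending only on $s$, for which A2 and A3 hold and*
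$$\mathcal R_n^\Lambda(D_n)=O(n^{-1/2})\quad\text{whenever }D_n=O(D_n^*).$$
*If $s>2/3$ and $D_n=o(n^{3/4})$, then under A1 we also have*
$$\max_{\sigma\in\mathcal S_n(D_n)}\Big|\sqrt n(\widehat\Lambda_n^\sigma-\Lambda)-\frac1{\sqrt n}\sum_{i=1}^n\Psi(Z_i)\Big|=o_p(1).$$
*Here $\Psi=H^2-\Lambda-HQ-QH$, where $H=I_d-\operatorname{cov}(X|Y)$ and $Q=(X-\mathbb E(X|Y))(X-\mathbb E(X|Y))^T-\operatorname{cov}(X|Y)$.*

In the last case, the same normal limit therefore holds for every data-dependent order in $\mathcal S_n(D_n)$.

**Theorem 3.** *Take $\gamma_n=a/(n+a-1)$ with $a>1/2$. Take the kernels (2.3) under A4, with $h_n=n^{-c}$ and $1/(4s)\le c\le1/2$. If $1\le D_n=O(n^{3/4})$, then both $\mathcal R_n^\Lambda(D_n)$ and $\mathcal R_n^\beta(D_n)$ have exact order*
$$\frac1{\sqrt n}+|a-1|\Big(\frac{D_n}n\Big)^{\min(a,1)}+\frac{D_n^{1-cs}}n+\Big(\frac{D_n}n\Big)^2\log n .\tag{3.1}$$

The second term of (3.1) comes from unequal weights. The third comes from features of $\mu$ that the first $D_n$ kernels are too wide to resolve. The fourth comes from the nonlinearity of $F$. Each halving of the bandwidth lets the order create an oscillation of size $D_n/n$ in $\widehat\mu_n$, and the squares of these oscillations add up in $\widehat\Lambda_n$.

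**Remark 3.** Theorem 1 concerns the estimators (2.1)–(2.2), with one deterministic tuning used for all sample sizes. It makes no claim about data-driven tunings or other online algorithms.

## 4. Application to the usual stepsizes and bandwidths

Both risks are nondecreasing in $D$. Theorem 3 therefore shows that its estimator has risk $O(n^{-1/2})$ if and only if $D_n$ is at most of the following order.

| Stepsize constant | Bandwidth exponent | Largest tolerable delay |
|---|---|---|
| $1/2<a<1$ | any admissible $c$ | $n^{1-1/(2a)}$ |
| $a>1$ | any admissible $c$ | $n^{1/2}$ |
| $a=1$ | $cs<1/3$ | $n^{1/(2-2cs)}$ |
| $a=1$ | $cs\ge1/3$ | $n^{3/4}/\sqrt{\log n}$ |

The theory in [8] uses a fourth-order kernel and exponents $c$ between $1/5$ and $1/4$. Theorem 3 covers this range with $s=2$. We do not impose the positivity of $K$ required there, since it is incompatible with a vanishing second moment.

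In this range the stepsize $1/n$ gives the threshold $n^{3/4}/\sqrt{\log n}$. By Theorems 1 and 2, the best possible improvement is a factor $\sqrt{\log n}$. It is obtained by changing the bandwidth rarely and by large amounts.

The stepsize that minimizes the asymptotic variance of $\widehat f_n$ has $a=1-c$ [7, Corollary 1], and this criterion is invoked in [8, Remark 2]. Its threshold is only $n^{(1-2c)/(2-2c)}$, which is below $n^{3/8}$ in the same range.

## 5. Proofs

Constants $C$ may change from line to line. They depend only on $d$, $s$, $M$, the scheme, and the constants in the hypotheses. The symbols $O_p$ and $o_p$ are uniform over the laws considered, and $n$ is assumed large. We write $w_i=w_{n,i}$ and $\|u\|_n^2=n^{-1}\sum_j|u(Y_j)|^2$.

### 5.1. Preliminary results

We begin with a Hoeffding-type expansion, of the kind used in [8, 13]. We need it for observations that may be dependent within pairs.

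**Lemma 5.1.** *Assume A2 and A3. Let $Z_1,\dots,Z_n$ be split into independent blocks of size at most two. Suppose that every $Y_i$ has the same density $f\le M$ and that $\mathbb E(e^{|W_i|/M}|Y_i)\le M$. Put $\bar\mu(y)=\mathbb E\widehat\mu_n(y)$, and suppose that its first coordinate is at least $1/(2M)$. Then*
$$\max_j|(\widehat\mu_n-\bar\mu)(Y_j)|=o_p(1),\qquad\|\widehat\mu_n-\bar\mu\|_n^2=O_p(\eta_n),\tag{5.1}$$
$$\widehat\Lambda_n=\frac1n\sum_jF(\bar\mu(Y_j))+\int F'(\bar\mu)(\widehat\mu_n-\bar\mu)f+O_p(\eta_n).\tag{5.2}$$
*In particular, $\widehat\Lambda_n=\int F(\bar\mu)f+O_p(n^{-1/2})$.*

**Proof.** For a block $B$, let $\zeta_B(y)$ be $\sum_{i\in B}w_iL_i(y,Y_i)W_i$ minus its mean, and let $w_B=\sum_{i\in B}w_i$. For every $y$ and every integer $p\ge2$,
$$\mathbb E|\zeta_B(y)|^p\le p!\,C^p\eta_n^{p-1}w_B,\qquad|\zeta_B(y)|\le C\eta_n\sum_{i\in B}|W_i| .$$
Condition on the block containing $j$. The sum of $\zeta_B(Y_j)$ over the other blocks has second moment at most $C\eta_n$. By Bernstein's inequality, it exceeds $C\sqrt{\eta_n\log n}$ with probability $O(n^{-2})$. The second bound above controls the block containing $j$. This proves (5.1).

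The function $\bar\mu$ is bounded, and by (5.1) the truncation is inactive with probability tending to one. Taylor's formula then gives (5.2), up to the term $n^{-1}\sum_{B,B'}U_{BB'}$, where
$$U_{BB'}=\sum_{j\in B'}\Big\{F'(\bar\mu(Y_j))\zeta_B(Y_j)-\int F'(\bar\mu)\zeta_Bf\Big\}.$$
We have $\mathbb E|U_{BB}|\le C\eta_n$. For $B\ne B'$, the variable $U_{BB'}$ has conditional mean zero given either block, and $\mathbb E|U_{BB'}|^2\le C\eta_nw_B$. The off-diagonal part thus has second moment at most $C\eta_n/n$. This is at most $C\eta_n^2$, because $\eta_n\ge1/n$. Hence (5.2) holds.

The first term of (5.2) has variance $O(1/n)$. By A2, the second is centered with variance $O(\sum w_i^2)$. The last assertion now follows from A3. $\square$

We call a scheme *standard* if $\gamma_n=a/(n+a-1)$ with $a>1/2$, the kernels are (2.3) under A4, and $(h_n)$ is nonincreasing with $n^{-1/2}\le h_n\le\min(1,Cn^{-1/(4s)})$. With $a_0=\min(a,1)$, its weights satisfy
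$$w_i\asymp i^{a-1}n^{-a}\le i^{a_0-1}n^{-a_0},\qquad w_{i+1}-w_i=(a-1)w_i/i .\tag{5.3}$$
It follows that A2 and A3 hold and that
$$r_n:=\max_i\frac{w_i}{h_i}+\sum_iw_ih_i^{2s}=O(n^{-1/2}),\qquad \eta_n\le Cr_n .$$
Put $\phi=fF'(\mu)$. Under A1, this function has the same Hölder smoothness as $\mu$, with constant $C$.

**Proposition 5.1.** *For a standard scheme under A1,*
$$\max_j|(\widehat\mu_n-\mu)(Y_j)|=o_p(1),\qquad\|\widehat\mu_n-\mu\|_n^2=O_p(r_n),\qquad\widehat\Lambda_n-\Lambda=O_p(n^{-1/2}).$$
*If $a=1$ and $r_n=o(n^{-1/2})$, then $\widehat\Lambda_n-\Lambda=n^{-1}\sum_i\Psi(Z_i)+o_p(n^{-1/2})$.*

**Proof.** We have $\|\bar\mu-\mu\|_\infty\le C\sum w_ih_i^s\le C\sqrt{r_n}$. So Lemma 5.1 applies and gives the first two assertions. Also,
$$\int F(\bar\mu)f-\Lambda=\sum_iw_i\int\phi\,(K_{h_i}*\mu-\mu)+O(r_n).$$
We bound these integrals by the convolution argument of Giné and Nickl [3]. The function $\varrho(t)=\frac12\int_{-1}^1\phi(y)\mu(y+t)\,dy$ is even and has $2s_0$ derivatives. Moreover,
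$$\varrho^{(2s_0)}(t)-\varrho^{(2s_0)}(0)=\frac{(-1)^{s_0+1}}4\int_{-1}^1\big(\phi^{(s_0)}(y+t)-\phi^{(s_0)}(y)\big)\big(\mu^{(s_0)}(y+t)-\mu^{(s_0)}(y)\big)dy,$$
which is $O(|t|^{2s-2s_0})$. By A4 and Taylor's formula,
$$\int\phi\,(K_h*\mu-\mu)=\int K(u)(\varrho(hu)-\varrho(0))\,du=O(h^{2s}).$$
Thus $\int F(\bar\mu)f=\Lambda+O(r_n)$, and the third assertion follows.

Let $a=1$. The second term of (5.2) is the centered average of $\phi_{n,i}(Y_i)W_i$, where $\phi_{n,i}=K_{h_i}*(fF'(\bar\mu))$. We have $\|\phi_{n,i}-\phi\|_\infty\le C(h_i^s+\sqrt{r_n})$. In the centered averages we may therefore replace $\phi_{n,i}$ by $\phi$, and $F(\bar\mu)$ by $F(\mu)$, at a cost $o_p(n^{-1/2})$. Finally, differentiating $F$ gives $\phi(Y)W=-HQ-QH$, which has mean zero. $\square$

We now turn to the lower bounds. Regard $L_i$ as an integral operator, and put
$$\psi_k(y)=\cos(\pi ky),\qquad T_m=\sum_{i\le m}w_{m,i}L_i,\qquad \omega_{n,m}=\frac nm\sum_{i\le m}w_{n,i},$$
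$$A_m=\frac nm\sum_{i\le m}w_{n,i}L_i=\omega_{n,m}T_m\qquad(m\le n).$$
By A2 and A3, the functions $T_m\psi_k$ are uniformly bounded, and $T_m\psi_1\to\psi_1$ uniformly.

**Proposition 5.2.** *Assume A2 and A3, and put $\varepsilon_n=\mathcal R_n^\beta(D)$. Then $\varepsilon_n\ge n^{-1/2}/C$. Moreover, let $m_0<\dots<m_J\le n$ be positive multiples of $D$, and let $k,k_j\ge1$ be integers. Then*
$$\frac{D^2}{n^2}\sum_{j<J}\|(A_{m_j}-A_{m_{j+1}})\psi_{k_j}\|^2\le C\varepsilon_n,\tag{5.4}$$
$$\frac Dn\,k^{-s}\,\big|\langle T_n\psi_k,(A_{m_0}-A_{m_1})\psi_k\rangle\big|\le C\varepsilon_n,\tag{5.5}$$
$$k^{-2s}\,\big|\|T_n\psi_k\|^2-\|T_n\psi_1\|^2\big|\le C\varepsilon_n .\tag{5.6}$$
*The same holds for the restricted class of Theorem 1.*

**Proof.** **Step 1. A family of laws.** Let $\varphi$ be the standard normal density on $\mathbb R^d$. Put $v=(e_1+e_2)/\sqrt2$, $\tau=e^{-1/2}/2$ and $\chi(x)=\tau-\frac12\cos x$. Then $\chi$ is even and $|\chi|\le1$. For a standard normal variable $U$, we have $\mathbb E\chi(U)=0$ and $\mathbb E\,U^2\chi(U)=\tau$.

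For a function $\xi$ with $|\xi|\le1/2$, let $P_\xi$ have density
$$p_\xi(x,y)=\varphi(x)\big\{1+\tfrac14\psi_1(y)\chi(x_1)+\xi(y)\chi(v^Tx)\big\}.$$
Under $P_\xi$, the response is uniform, $\mathbb E(X|Y)=0$, and
$$\mathbb E(XX^T|Y=y)=I_d+\tau\big(\tfrac14\psi_1(y)e_1e_1^T+\xi(y)vv^T\big).$$
If $\int\xi=0$, then $X$ is standard normal.

For functions $q$ and $u$, put $\Gamma(q,u)=\int(q\,e_1e_1^T+u\,vv^T)^2$. This matrix vanishes outside its upper $2\times2$ block, and
$$2\Gamma_{12}=\langle q,u\rangle+\|u\|^2,\qquad\Gamma_{11}-\Gamma_{22}=\|q\|^2+\langle q,u\rangle.\tag{5.7}$$
The SAVE matrix of $P_\xi$ is $\tau^2\Gamma(\psi_1/4,\xi)$. In the cases below, its leading eigenvector is $\beta=e_1\cos\vartheta+e_2\sin\vartheta$, where $|\vartheta|<\pi/4$ and $\tan2\vartheta=2\Gamma_{12}/(\Gamma_{11}-\Gamma_{22})$.

For $\xi=\alpha\psi_1$ with $\alpha$ small, we get $\tan2\vartheta=4\alpha$. The chi-squared divergence of this law from $P_0$ is at most $2\alpha^2$. Take $\alpha$ to be a small multiple of $n^{-1/2}$. Both laws are then in $\mathcal P_s$, and their $n$-fold products are at total variation distance less than $1/2$. Le Cam's two-point argument gives $\varepsilon_n\ge n^{-1/2}/C$.

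From now on, either $\xi=0$ and $\kappa=0$, or $\xi=\pm k^{-s}\psi_k/4$ and $\kappa=k^{-2s}$ with $k\ge2$. In both cases $\Lambda=\tau^2(e_1e_1^T+\kappa vv^T)/32$ with $\kappa\le1/2$. Hence $P_\xi\in\mathcal P_s$ and $\tan2\vartheta=\kappa$.

**Step 2. Exchanging two observations.** Let $Z,Z'$ be independent with law $P_\xi$, and let $t$ be a function with $|t|\le1/4$. Put
$$S(x,y)=t(y)\chi(v^Tx)\varphi(x)/p_\xi(x,y).$$
Then $|S|\le1/2$ and $\mathbb ES(Z)=0$. Keep the order $(Z,Z')$ with probability $\frac12(1+S(Z)-S(Z'))$, and reverse it otherwise. The resulting pair has density $1+S(z)-S(z')$ with respect to $P_\xi\otimes P_\xi$. Its marginal laws are therefore $P_{\xi+t}$ and $P_{\xi-t}$.

Apply this independently to disjoint pairs $(i,i+D)$, $i\in I$, with functions $t_i$. The resulting order belongs to $\mathcal S_n(D)$, and the reordered sample satisfies the hypotheses of Lemma 5.1. Thus
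$$\widehat\Lambda_n^\sigma=\tau^2\Gamma(q,T_n\xi+z)+O_p(n^{-1/2}),\tag{5.8}$$
where
$$q=\tfrac14T_n\psi_1,\qquad z=\sum_{i\in I}(w_iL_i-w_{i+D}L_{i+D})t_i .$$
Let $\mathcal Z$ be the set of all such functions $z$. It is symmetric and contains $0$.

**Step 3. Consequences of accuracy.** Put $\beta_\perp=-e_1\sin\vartheta+e_2\cos\vartheta$. Since $\widehat\beta_n^\sigma$ is an eigenvector of $\widehat\Lambda_n^\sigma$,
$$|\beta_\perp^T\widehat\Lambda_n^\sigma\beta|\le2|\widehat\Lambda_n^\sigma|\sin\angle(\widehat\beta_n^\sigma,\beta).$$
With probability at least $3/4$, the sine is at most $2\varepsilon_n$ for all $\sigma\in\mathcal S_n(D)$. With probability at least $1/2$, the remainder in (5.8) is at most $Cn^{-1/2}$. These two events intersect. Also,
$$\beta_\perp^T\Gamma\beta=\tfrac12\cos2\vartheta\,\{2\Gamma_{12}-\kappa(\Gamma_{11}-\Gamma_{22})\}.$$
By (5.7), we obtain the deterministic bound
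$$|\Phi(T_n\xi+z)|\le C\varepsilon_n\quad(z\in\mathcal Z),\qquad\Phi(u)=\|u\|^2+(1-\kappa)\langle q,u\rangle-\kappa\|q\|^2 .$$

For $\xi=0$, we have $\Phi(\pm z)=\|z\|^2\pm\langle q,z\rangle$. For $k\ge2$ and $u=k^{-s}T_n\psi_k/4$, we have
$$\Phi(u)+\Phi(-u)=\tfrac18k^{-2s}\big(\|T_n\psi_k\|^2-\|T_n\psi_1\|^2\big),$$
$$\Phi(u+z)-\Phi(u-z)-\Phi(-u+z)+\Phi(-u-z)=8\langle u,z\rangle .$$
These identities give (5.6), as well as
$$\|z\|^2\le C\varepsilon_n,\qquad k^{-s}|\langle T_n\psi_k,z\rangle|\le C\varepsilon_n\quad(k\ge1).\tag{5.9}$$
By convexity, (5.9) holds on the convex hull of $\mathcal Z$.

**Step 4. Linking distant times by short exchanges.** Put $B_r=\sum_{(r-1)D<i\le rD}w_iL_i$. If $m$ is a multiple of $D$, summation by parts gives
$$\frac DnA_m=B_1-\sum_{1\le r<m/D}\Big(1-\frac{rD}m\Big)(B_r-B_{r+1}).$$
Put $\alpha_{jr}=(1-rD/m_{j+1})_+-(1-rD/m_j)_+$. These numbers are nonnegative, and $\sum_j\alpha_{jr}\le1$. For any signs $\epsilon_j$,
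$$\frac Dn\sum_j\epsilon_j(A_{m_j}-A_{m_{j+1}})\psi_{k_j}=\sum_{1\le r<m_J/D}(B_r-B_{r+1})\Big(\sum_j\alpha_{jr}\epsilon_j\psi_{k_j}\Big).$$
The inner functions are bounded by one. The terms with $r$ even involve disjoint pairs $(i,i+D)$, so their sum lies in $4\mathcal Z$. The same holds for $r$ odd. Hence the left side, divided by $8$, satisfies (5.9).

Averaging the first inequality of (5.9) over all signs gives (5.4). The second, with $J=1$ and $k_0=k$, gives (5.5). $\square$

The last preliminary result bounds the effect of all orders at once. It is proved in Section 6. For $i<n$, put
$$\theta_i=1-\frac{h_{i+1}}{h_i},\qquad\ell_i=\min(i,D)\log\Big(e+\frac Di\Big)+\log n,\qquad N_i^2=\ell_i\,(D+\sqrt i\log n).$$
For a standard scheme, $\sum_{i<n}\theta_i\le\log n$. We also have $\ell_i\le CD+\log n$ and $\ell_i\le C\min(i,D)\log n$.

**Proposition 5.3.** *For a standard scheme under A1, and $1\le D=O(n^{3/4})$,*
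$$\max_{\sigma\in\mathcal S_n(D)}|\widehat\Lambda_n^\sigma-\widehat\Lambda_n|=O_p(r_n+E_1+E_2),$$
*where*
$$E_1=\sum_{i<n}w_i\ell_i\Big(\frac{|a-1|}i+\theta_ih_i^s\Big),\qquad E_2=\Big(|a-1|\sum_{i<n}\frac{w_iN_i}i\Big)^2+\sum_{i<n}\theta_iw_i^2N_i^2 .$$

For $a=1$, these expressions reduce to
$$E_1=\frac1n\sum_{i<n}\theta_i\ell_ih_i^s,\qquad E_2=\frac D{n^2}\sum_{i<n}\theta_i\ell_i+o(n^{-1/2}).\tag{5.10}$$

### 5.2. Proof of Theorem 1

Suppose that $D_n/D_n^*\to\infty$ and $\mathcal R_n^\beta(D_n)=O(n^{-1/2})$. Then Proposition 5.2 holds with $\varepsilon_n=O(n^{-1/2})$ for every $D\le D_n$. In this proof, $n$, $N$, $m$ and $D$ are powers of two.

**Step 1. At each time some frequency is missed.** By A3, the kernel of $T_m$ is bounded by $m\eta_m\le C\sqrt m$. By A2, its squared Hilbert–Schmidt norm is then at most $C\sqrt m$. Hence $\sum_k\|T_m\psi_k\|^2\le C\sqrt m$, and we can choose $k(m)$ with
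$$2\le k(m)\le C\sqrt m,\qquad\|T_m\psi_{k(m)}\|\le1/4 .\tag{5.11}$$

**Step 2. Low frequencies cannot be missed.** By (5.6),
$$\|T_n\psi_k\|^2\to1/2\quad\text{if }k^{4s}=o(n).\tag{5.12}$$
Let $D\le D_n$, $D<n$ and $D/\sqrt n\to\infty$. Apply (5.5) with $k=1$, $m_0=m$ and $m_1=n$. It gives
$$\omega_{n,m}\langle T_n\psi_1,T_m\psi_1\rangle=\|T_n\psi_1\|^2+O(\sqrt n/D).$$
Therefore
$$\omega_{n,m}\to1\quad\text{uniformly in }D\le m\le n.\tag{5.13}$$
Now apply (5.5) with a general $k$, $m_0=D$ and $m_1=n$. It gives
$$\omega_{n,D}\langle T_n\psi_k,T_D\psi_k\rangle=\|T_n\psi_k\|^2+O(k^s\sqrt n/D).$$
By (5.12), (5.13) and the Cauchy–Schwarz inequality,
$$\|T_D\psi_k\|\ge2^{-1/2}-o(1)\quad\text{if }k^{4s}=o(n)\text{ and }k^s\sqrt n=o(D).\tag{5.14}$$

**Step 3. The case $s<2/3$.** Let $D$ be the largest power of two not exceeding $\min(D_n,D_n^*\log n)$, and let $k=k(D)$. Since $2s/(2-s)<1$, we have $k^{4s}\le CD^{2s}=o(n)$. Also $k^s\sqrt n/D\le C(D_n^*/D)^{1-s/2}\to0$. Thus (5.14) contradicts (5.11).

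In the two remaining cases, $D$ is the largest power of two not exceeding $\min(D_n,n^{4/5})$. Then $D/D_n^*\to\infty$.

**Step 4. The case $s>2/3$.** By (5.4) with $J=1$ and by (5.13),
$$\sup_{k\ge1}\ \max_{n^{4/5}\le m\le n}\|T_n\psi_k-T_m\psi_k\|\le Cn^{3/4}/D+o(1)\to0 .$$
Start from a large $m$, and repeatedly replace the current time $2^p$ by $2^{\lfloor5p/4\rfloor}$. After a number of steps bounded in terms of $s$, we reach a time $N\ge m^{3s}$. Hence $\|T_N\psi_{k(m)}\|\le1/4+o(1)$. But $k(m)^{4s}\le Cm^{2s}=o(N)$, so this contradicts (5.12).

**Step 5. The case $s=2/3$.** Given a large $m$, choose $N\asymp m^{4/3}\log^2m$. Then $m\le D_N$. If $k\le C\sqrt m/\log^2m$, then $k^{8/3}=o(N)$ and $k^{2/3}\sqrt N=o(m)$. So (5.14), with $(N,m)$ in place of $(n,D)$, gives
$$\|T_m\psi_k\|\ge2^{-1/2}-o(1)\quad\text{uniformly in }k\le C\sqrt m/\log^2m .\tag{5.15}$$
Choose a power of two $R\asymp\log^4n$. Put $m_j=R^jD$ for $0\le j\le J$, where $J$ is the largest index with $m_J\le n$, and put $k_j=k(m_j)$. Then $J\asymp\log n/\log\log n$.

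The frequency $k_j$ satisfies (5.11) at time $m_j$ and (5.15) at time $m_{j+1}$. By (5.13), every norm in (5.4) is thus at least $2^{-1/2}-1/4-o(1)$. We obtain $JD^2/n^2\le Cn^{-1/2}$, that is, $D\le CD_n^*$. This is a contradiction. $\square$

### 5.3. Proof of Theorem 3

Write $D=D_n$. If $a\ne1$, the last two terms of (3.1) are dominated by the second.

**Step 1. Upper bound.** By Propositions 5.1 and 5.3, it suffices to bound $E_1$ and $E_2$. Here $\theta_i\le1/i$. If $a=1$, then (5.10) gives
$$E_1\le CD^{1-cs}/n+O(n^{-1}\log^2n),\qquad E_2\le C(D/n)^2\log n+o(n^{-1/2}).$$

If $a\ne1$, use $w_i\asymp i^{a-1}n^{-a}$ and split the sum at $i=D$. This gives
$$E_1\le C\sum_iw_i\ell_i/i\le C(D/n)^{a_0}+o(n^{-1/2}).$$
Since $1/2<a_0\le1$, (5.3) also gives
$$w_i^2\min(i,D)D\le C(D/n)^{2a_0},\qquad w_i\min(i,D)\le C(D/n)^{a_0},\qquad w_i\sqrt i\le Cn^{-1/2}.$$
Hence
$$E_2\le C\log^2n\,\max_iw_i^2N_i^2\le C\log^4n\,\Big(\frac Dn\Big)^{a_0}\Big\{\Big(\frac Dn\Big)^{a_0}+n^{-1/2}\Big\},$$
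which is $o((D/n)^{a_0})$.

**Step 2. Lower bound.** Proposition 5.2 gives the term $n^{-1/2}$. This term dominates (3.1) when $D\le\log n$, so suppose $D>\log n$. Put $n'=D\lfloor n/D\rfloor$, so that $n'\sim n$.

Let $a\ne1$. We have $\omega_{n,m}\sim(m/n)^{a-1}$ as $m\to\infty$, uniformly in $n\ge m$. Thus $\omega_{n,n'}\to1$, while $\omega_{n,D}$ tends to $0$ if $a>1$ and to infinity if $a<1$. Inequality (5.5) with $k=1$, $m_0=D$ and $m_1=n'$ gives $(D/n)^{a_0}\le C\varepsilon_n$.

Let $a=1$, so that $A_m=T_m$. With $\widetilde K(x)=\int K(u)\cos(xu)\,du$, we have
$$T_m\psi_k=\lambda_m(k)\psi_k,\qquad\lambda_m(k)=\frac1m\sum_{i\le m}\widetilde K(\pi ki^{-c}).$$
The function $\widetilde K$ vanishes at infinity, and $|1-\widetilde K(x)|\le C|x|$. So there are integers $B,R\ge2$ such that $k_*(m)=\lceil Bm^c\rceil$ satisfies
$$|\lambda_m(k_*(m))|\le1/4,\qquad\lambda_{m'}(k_*(m))\ge3/4\quad\text{for all }m'\ge Rm .$$
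Inequality (5.5) with $k=k_*(D)$, $m_0=D$ and $m_1=n'$ gives $D^{1-cs}/n\le C\varepsilon_n$. Inequality (5.4) with $m_j=R^jD$, $k_j=k_*(m_j)$ and $J\asymp\log n$ gives $(D/n)^2\log n\le C\varepsilon_n$. $\square$

### 5.4. Proof of Theorem 2

If $s<2/3$, take $h_n=n^{-1/2}$ and apply Theorem 3. In the other cases we hold the bandwidth constant on epochs $n_j\le n<n_{j+1}$, with $n_0=1$, as in the doubling trick of online learning. Both schemes below are standard, and $\theta_i=0$ unless $i+1$ is one of the $n_j$. Write $D=D_n$.

**The case $s>2/3$.** Choose $1/(3s)<c_0<c_1<1/2$, and put
$$n_{j+1}=\lceil2n_j^{c_1/c_0}\rceil,\qquad h_n=n_j^{-c_1}\quad(n_j\le n<n_{j+1}).$$
Then $n^{-c_1}\le h_n\le2n^{-c_0}$, so $r_n=o(n^{-1/2})$. Since $c_0s>1/3$, (5.10) gives
$$E_1\le Cn^{-1}D^{(1-c_0s)_+}\log^2n=o(n^{-1/2}).$$
A bounded number of epochs end between $n^{1/4}$ and $n$. Hence $\sum\theta_i\ell_i\le CD+Cn^{1/4}\log^2n$, and $E_2\le C(D/n)^2+o(n^{-1/2})$. Propositions 5.1 and 5.3 now give both assertions.

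**The case $s=2/3$.** Put
$$n_{j+1}=\big\lceil2n_j\sqrt{\log(3n_j)}\big\rceil,\qquad h_n=n_j^{-1/2}\quad(n_j\le n<n_{j+1}).$$
Then $i^{-1/2}\le h_i\le Ci^{-1/2}(\log n)^{1/4}$ for $i\le n$. The $n_j$ grow at least geometrically, and $O(\log n/\log\log n)$ of them lie below $n$. For $D=O(D_n^*)$, (5.10) gives
$$E_1\le\frac{C(\log n)^{1/6}}n\sum_i\theta_i\ell_ii^{-1/3}\le\frac{C(\log n)^{1/6}(D^{2/3}+\log n)}n=o(n^{-1/2}),$$
$$E_2\le C\frac{D^2}{n^2}\,\frac{\log n}{\log\log n}+o(n^{-1/2})=O(n^{-1/2}).$$
The same two propositions complete the proof. $\square$

## 6. Proof of Proposition 5.3

The main point is that perturbations created at different bandwidths are almost orthogonal, as in Littlewood–Paley theory. Put $\delta=\widehat\mu_n^\sigma-\widehat\mu_n$ and $\|\delta\|_*^2=\|\delta\|^2+h_n^2\|\delta'\|^2$. All bounds below hold simultaneously for $\sigma\in\mathcal S_n(D)$.

**Step 1. Summation by parts.** Put $c_{ij}=\mathbf 1\{j\le i\}-\mathbf 1\{\sigma^{-1}(j)\le i\}$. For fixed $i$, at most $2i$ of these coefficients are nonzero, and they all have $|j-i|\le D$. Let $\nu_i$ be the vector measure on $\mathbb R$ with mass $c_{ij}W_j$ at each point of $\pm Y_j+2\mathbb Z$. Put $\Delta_i=K_{h_{i+1}}-K_{h_i}$ and $\delta_i=\Delta_i*\nu_i$.

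Observation $j$ is processed at position $p=\sigma^{-1}(j)$, and
$$w_pL_p-w_jL_j=\sum_{i<n}c_{ij}(w_{i+1}L_{i+1}-w_iL_i).$$
By (5.3), it follows that
$$\delta=(a-1)\sum_{i<n}\frac{w_i}i\,K_{h_{i+1}}*\nu_i+\sum_{i<n}w_i\delta_i .\tag{6.1}$$

**Step 2. Bounds on the measures.** For an interval $I$, A1 gives $\mathbb E\exp(|W|\mathbf 1\{Y\in I\}/M)\le e^{M^2|I|}$. Apply Chernoff's bound, with a union bound over $i$ and over intervals with end points in $n^{-1}\mathbb Z$. With probability tending to one,
$$\sum_{|j-i|\le D}|W_j|\mathbf 1\{Y_j\in I\}\le C(D|I|+\log n)\quad\text{for all }i\text{ and all intervals }I.\tag{6.2}$$
With probability tending to one, we also have
$$\sum_j|c_{ij}||W_j|\le C\ell_i\quad\text{for all }i\text{ and }\sigma.\tag{6.3}$$
For $i\ge D$ this follows from (6.2). For $i<D$, the nonzero terms are indexed within one of at most $(eD/i)^{2i}$ subsets of $\{1,\dots,2D\}$ of size $2i$. For each such subset, the sum of the $|W_j|$ exceeds $Mx$ with probability at most $M^{2i}e^{-x}$. Taking $x=2i\log(eMD/i)+2\log n$ proves (6.3).

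We work on these events. Put $I_h=h^{-1}\mathbf 1_{[-h,h]}$ and $V_i=(I_{h_i}+I_{h_{i+1}})*|\nu_i|$. Since $h_{i+1}\ge(i+1)^{-1/2}$,
$$\|V_i\|_\infty\le C\min(D+\sqrt i\log n,\ \sqrt i\,\ell_i),\qquad\int_0^1V_i\le C\ell_i,\qquad\|V_i\|\le CN_i .\tag{6.4}$$

**Step 3. Norms of the perturbation.** By A4,
$$|\Delta_i|+h_{i+1}|\Delta_i'|\le C\theta_i(I_{h_i}+I_{h_{i+1}}).$$
For $\theta_i\ge1/2$ this is the triangle inequality. For $\theta_i<1/2$ it follows from the Lipschitz continuity of $K$ and $K'$.

The primitive $u\mapsto\int_{-\infty}^u\Delta_i$ is odd, is supported in $[-h_i,h_i]$, and is bounded by $C\theta_i$. Its convolution with $\nu_i$ is a primitive $\Theta_i$ of $\delta_i$. This function is odd and $2$-periodic, so it vanishes at $0$ and $1$. By (6.4),
$$\|\delta_i\|\le C\theta_iN_i,\qquad\|\delta_i'\|\le C\theta_iN_i/h_{i+1},\qquad\|\Theta_i\|\le C\theta_iN_ih_i .$$
For $i<l$, integration by parts gives
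$$|\langle\delta_i,\delta_l\rangle|=|\langle\delta_i',\Theta_l\rangle|\le C\theta_i\theta_lN_iN_l\,h_l/h_{i+1}.$$
We have $\theta_lh_l=h_l-h_{l+1}$ and $\theta_i/h_{i+1}=1/h_{i+1}-1/h_i$. The following sums therefore telescope:
$$\sum_{l>i}\theta_l\frac{h_l}{h_{i+1}}\le1,\qquad\sum_{i<l}\theta_i\frac{h_l}{h_{i+1}}\le1 .\tag{6.5}$$
Using $2w_iN_iw_lN_l\le w_i^2N_i^2+w_l^2N_l^2$, we obtain
$$\Big\|\sum_iw_i\delta_i\Big\|^2\le C\sum_i\theta_iw_i^2N_i^2 .$$
The same bound holds for $h_n^2\|\sum_iw_i\delta_i'\|^2$, by the Cauchy–Schwarz inequality and the second part of (6.5) with $l=n$. Moreover $\|K_{h_{i+1}}*\nu_i\|_*\le CN_i$. Thus (6.1) gives
$$\|\delta\|_*^2\le CE_2 .\tag{6.6}$$

By (6.1), (6.4) and (5.3), we also have
$$\|\delta\|_\infty\le C\log^2n\,\max_iw_i\big(\sqrt i+\min(D,i^{3/2})\big)\le C\log^2n\,\big(n^{-1/2}+n^{-a_0}D^{(1+2a_0)/3}\big).$$
Since $D=O(n^{3/4})$ and $a_0>1/2$, this tends to zero.

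**Step 4. The linear term.** The function $\Delta_i$ has vanishing moments of orders $0,\dots,s_0$. It is supported in $[-h_i,h_i]$, and $\int|\Delta_i|\le C\theta_i$. Hence $\|\Delta_i*\phi\|_\infty\le C\theta_ih_i^s$. By symmetry of the kernels,
$$\int_0^1\phi\,\delta_i=\sum_jc_{ij}(\Delta_i*\phi)(Y_j)W_j .$$
The first sum in (6.1) is treated in the same way, using $\|K_h*\phi\|_\infty\le C$. By (6.3),
$$\Big|\int_0^1\phi\,\delta\Big|\le CE_1 .\tag{6.7}$$

**Step 5. Conclusion.** By Proposition 5.1 and Step 3, both $\widehat\mu_n(Y_j)$ and $\widehat\mu_n^\sigma(Y_j)$ are within $o_p(1)$ of $\mu(Y_j)$, uniformly in $j$ and $\sigma$. With probability tending to one, the truncation is therefore inactive and
$$\widehat\Lambda_n^\sigma-\widehat\Lambda_n=\int_0^1\phi\,\delta+(P_n-P)\big(F'(\mu)\delta\big)+O\big(\|\delta\|_n^2+\|\widehat\mu_n-\mu\|_n^2\big).\tag{6.8}$$
Here $P_n$ and $P$ are the empirical and true laws of $Y$.

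Divide $[0,1]$ into $\lceil1/h_n\rceil$ equal cells. With probability tending to one, every cell $I$ has $P_n(I)\le C|I|$. Since
$$\sup_I|\delta|^2\le\frac2{|I|}\int_I|\delta|^2+2|I|\int_I|\delta'|^2,$$
we obtain $\|\delta\|_n^2\le C\|\delta\|_*^2$.

Finally, expand $\delta$ in the cosine basis. The Cauchy–Schwarz inequality gives $|(P_n-P)(F'(\mu)\delta)|\le C\,\Xi_n\|\delta\|_*$, where
$$\Xi_n^2=\sum_{k\ge0}\frac{|(P_n-P)(F'(\mu)\psi_k)|^2}{1+\pi^2k^2h_n^2},\qquad\mathbb E\,\Xi_n^2\le\frac C{nh_n}\le Cr_n .$$
The variable $\Xi_n$ does not depend on $\sigma$. Inserting these bounds, (6.6), (6.7) and Proposition 5.1 into (6.8) gives $O_p(r_n+E_1+E_2)$. $\square$
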